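# Vehicular Beam Prediction Revisited: A Counterexample to BPG and Short Proofs for Two Repairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A millimeter-wave base station must learn which beams give passing vehicles high throughput and few blockages. Li, Zhou, Zhang, Jiao and Li model this task as a constrained contextual bandit. Their main theorem gives their algorithm BPG regret $O(T^{5/6-\alpha/(6d)})$ and violation $O(T^{5/6})$, for $\alpha$-Hölder dependence on $d$-dimensional contexts. We show that this theorem is false: both quantities are linear on a fixed deterministic instance. We then give short proofs of the claimed rates for two other algorithms, assuming independent slots and boundedly many vehicles per slot. The first allows non-stationary throughput and every $d$, provided the benchmark is feasible and fixed on each of $O(T^{1/3})$ known classes of slots. The second competes with the slot-by-slot oracle, provided the means are stationary, every slot is feasible, the smoothness is known and $d\le2\alpha$. Against that oracle, neither stationarity nor the condition $d\le 2\alpha$ can be dropped.

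## 1. Introduction

Vehicular mmWave links use narrow beams that are easily blocked. A base station can activate only $m$ of its $M$ beams. All vehicles present share those beams, and feedback arrives one slot late. Li et al. [1] propose the algorithm BPG for this setting. Their Theorem 1 asserts that its regret and violation over $T$ slots satisfy

$$R(T)\le O\big(Ld^{\alpha/2}mM\ln M\;T^{\frac56-\frac{\alpha}{6d}}\big),\qquad V(T)\le O\big(L^{1/2}d^{\alpha/4}\sqrt{mM}\;T^{\frac56}\big), \tag{1}$$

where $L$ and $\alpha$ measure smoothness in the context.

*Is there a simple proof of (1)?* For BPG there is no proof at all, because the statement is false. This paper therefore does not prove the theorem of [1] as stated. It makes three contributions instead, in a model with independent slots, contexts fixed in advance and boundedly many vehicles per slot.

First, a simplified variant of BPG satisfies (1) for every $d$ and $\alpha\le1$, even with non-stationary throughput. The benchmark must be feasible and constant on each of $O(T^{1/3})$ known classes of slots (Theorem 1). The proof adds two one-step inequalities and applies Cauchy–Schwarz.

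Second, an optimistic linear program satisfies (1) against the slot-by-slot oracle when $d\le2\alpha$ (Theorem 2). It needs stationary means, feasible slots and known $L,\alpha$. This range includes Lipschitz dependence on direction and speed, the contexts considered in [1].

Third, such changes are necessary. BPG can have linear regret and linear violation (Theorem 3). No algorithm meets (1) against the oracle in the worst case if throughput is non-stationary or $d>2\alpha$ (Theorem 4).

Sec. 2 discusses earlier work and Sec. 3 fixes the model. Sec. 4 proves the upper bounds, Sec. 5 proves the negative results, and Sec. 6 concludes.

## 2. Related Work

**Beam Selection Problems.** Asadi et al. [2] learn beams on a partition of the context space. BPG [1] adds a blockage constraint and delayed feedback. We know of no earlier correction of its analysis.

**Multi-armed bandit (MAB) optimization.** Theorem 1 is closest to Mahdavi et al. [3], from whom we take the damped multiplier and the joint bound on regret and squared violation. Cai et al. [4] extend that method to multiple plays without contexts, with regret $O(T^{2/3})$ and violation $O(T^{5/6})$. We combine it with loss-based mirror descent [5], quadratic drift [6] and interleaved copies for delay [7]. Compared with the arguments in [1] and [4], this removes forced exploration, the tracking of capped beams over time, and the regret lemma for the multiplier.

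Optimistic feasible sets, used in Theorem 2, appear in Agrawal and Devanur [8]. Bernasconi et al. [9] use them to obtain $\tilde O(\sqrt T)$ regret and violation for single plays without contexts. Sarkar and Sinha [10] handle contexts through a regression oracle. At $d=\alpha$ and $d=2\alpha$, the regret in (1) leaves no room for a logarithm. We avoid one by bounding the expected shortfall of an index, as in MOSS [11], with a power-law bonus of the kind studied in [12]. Theorem 4(ii) adapts the standard nonparametric lower bound [13].

## 3. Problem Model

In slot $t\in[T]$ the policy sees a list $\chi_t$ of at most $N$ contexts in $[0,1]^d$. The lists are arbitrary but fixed in advance. Since (1) does not mention $N$, we treat it as a constant when comparing with (1). For $M\ge2$, the policy chooses

$$p_t\in\mathcal P=\Big\{p\in[0,1]^M:\sum_ip_i=m\Big\}$$

and draws a set $I_t$ of $m$ beams with marginals $p_t$. Systematic sampling does this: lay intervals of lengths $p_{t,i}$ along $[0,m)$, and take those containing $\omega,\omega+1,\dots,\omega+m-1$ for a uniform $\omega\in[0,1)$.

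Beam $i$ gives vehicle $x$ a blockage-free value $U^t_{i,x}\in[0,1]$ and a compound throughput $G^t_{i,x}\in[0,1]$. Their mean vectors are $u_x$ and $g^t_x$. The instance is *stationary* if $g^t_x$ does not depend on $t$. Outcomes of different slots are independent of one another and of the policy's random bits. Within a slot they may be dependent. The outcomes for $i\in I_t$ and $x\in\chi_t$ can be used from slot $t+2$ on.

The dissimilarity in the smoothness assumption of [1] is left undefined, and we give it the usual meaning.

**Assumption 1.** *Each coordinate $f$ of $u_x$ and of $g^t_x$ satisfies $|f(x)-f(x')|\le L\|x-x'\|^\alpha$.*

We take $L\ge1$ and $0<\alpha\le1$. A larger $\alpha$ would force the means to be constant in $x$.

Fix a threshold $0<\rho\le m$. A deterministic sequence $q_t\in\mathcal P$ is a *feasible benchmark* if $u_x\cdot q_t\ge\rho$ for all $t$ and $x\in\chi_t$. Define

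$$R(T)=\mathbb E\sum_t\sum_{x\in\chi_t}g^t_x\cdot(q_t-p_t),\qquad V(T)=\mathbb E\Big[\Big(\sum_t\sum_{x\in\chi_t}(\rho-u_x\cdot p_t)\Big)^{+}\Big].$$

Let $V^+(T)\ge V(T)$ be the version in which each summand is replaced by its positive part. Two benchmarks occur in [1].

- The **oracle** uses the best feasible $q_t$ in each slot. It is the benchmark defined in [1, (2)].
- A **class benchmark** depends only on a label in $[K]$, which the policy sees at the start of the slot. Taking $K=1$ gives a fixed vector, as the argument at [1, (8)] requires. With one vehicle per slot, the label can be its cell in BPG's partition. Then $K=\lceil T^{1/(9d)}\rceil^d$, which is below $T^{1/3}$ for large $T$.

## 4. Two Online Learning Algorithms

### 4.1. Algorithm Design Challenges

*How should vehicles that share beams be combined?* BPG averages the exponential weights of their cells. The step from (9) to (10) in [1] then treats the played distribution as if a single cell had produced it. This fails when several cells are occupied. Both algorithms below instead add the vehicles' estimated payoffs before choosing beams.

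*What does discretization cost?* Before its inequality (13), [1] multiplies the learning error by the variation within a cell. Against the oracle, that variation must be added in every slot. Algorithm 2 chooses its partition to balance the two errors.

### 4.2. Algorithm Design

**Algorithm 1 (class benchmark).** Put $\tau=\sqrt{2K/T}$, $\theta=\tau/M$ and $\delta=2M\tau$. Keep one state $(p,\lambda)$ for each label and each parity of $t$, initially $(\frac mM\mathbf 1,0)$. In slot $t$:

1. Load the matching state $(p_t,\lambda_t)$ and draw $I_t$.
2. When the feedback arrives, compute
$$z_{t,i}=\frac{\mathbb 1(i\in I_t)}{Np_{t,i}}\sum_{x\in\chi_t}\big[1-G^t_{i,x}+\lambda_t(1-U^t_{i,x})\big],\qquad y_t=\frac1N\sum_{x\in\chi_t}\Big(\rho-\sum_{i\in I_t}U^t_{i,x}\Big).$$
3. Replace the state by
$$p'_i=\min\{1,\;s\,p_{t,i}e^{-\tau z_{t,i}}\},\qquad \lambda'=\big(\lambda_t+\theta(y_t-\delta\lambda_t)\big)^+,$$
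where $s>0$ makes $\sum_ip'_i=m$.

No state is used in consecutive slots, so every update arrives in time.

**Algorithm 2 (oracle).** Here put $\tau=T^{-\alpha/(2\alpha+d)}$, $\varepsilon=2Ld^{\alpha/2}\tau$, $\Lambda=\ln(2NMT)$ and

$$b(n)=(\tau n^2)^{-1/3},\qquad c(n)=\sqrt{\Lambda/n}.$$

Cut each axis into $\lfloor T^{1/(2\alpha+d)}\rfloor$ equal parts. There are at most $\tau^2T$ cells, and each mean varies by at most $\varepsilon$ within a cell. In slot $t$:

1. For each $x\in\chi_t$ and beam $i$, average the available samples of $i$ in the cell of $x$ to get $\hat g_{i,x}$ and $\hat u_{i,x}$. Let $n_{i,x}$ be their number. If there are none, set both averages to $0$ and $n_{i,x}=1$.
2. Set $\bar g_{i,x}=\hat g_{i,x}+b(n_{i,x})$ and $\bar u_{i,x}=\hat u_{i,x}+c(n_{i,x})+\varepsilon$.
3. Choose $p_t\in\mathcal P$ to maximize $\sum_{x\in\chi_t}\bar g_x\cdot p_t$ subject to $\bar u_x\cdot p_t\ge\rho$ for all $x\in\chi_t$. If this is infeasible, choose any $p_t$.
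4. Draw $I_t$. For each $i\in I_t$ and each occupied cell, record the first vehicle's outcome as one sample when it arrives.

### 4.3. Regret Analysis

**Theorem 1.** *Let $T\ge4K$, and suppose a feasible class benchmark exists. Against every such benchmark, without stationarity or Assumption 1, Algorithm 1 satisfies*

$$R(T)\le6NM\sqrt{KT},\qquad V(T)\le8N\sqrt{mM}\,K^{1/4}T^{3/4}.$$

*In particular, it satisfies (1) when $K=O(T^{1/3})$.*

*Proof.* We derive one inequality from the update of $p$ and one from the update of $\lambda$.

**Lemma 1.** *For every $q\in\mathcal P$,*
$$(p_t-q)\cdot z_t\le\frac1\tau\sum_iq_i\ln\frac{p'_i}{p_{t,i}}+\frac\tau2\sum_ip_{t,i}z_{t,i}^2 .$$

*Proof.* Let $w_i=p_{t,i}e^{-\tau z_{t,i}}$ and $a_i=\ln(p'_i/w_i)$. Either $a_i=\ln s$, or $a_i<\ln s$ and $p'_i=1\ge q_i$. Hence $(q_i-p'_i)(a_i-\ln s)\ge0$. Summing over $i$ gives

$$q\cdot a\ge p'\cdot a\ge\sum_i(p'_i-w_i)=\sum_ip_{t,i}(1-e^{-\tau z_{t,i}})\ge\tau p_t\cdot z_t-\frac{\tau^2}2\sum_ip_{t,i}z_{t,i}^2 .$$

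We used $\ln v\ge1-1/v$ for $v>0$ and $1-e^{-v}\ge v-v^2/2$ for $v\ge0$. Now substitute $a_i=\ln(p'_i/p_{t,i})+\tau z_{t,i}$. □

Let $\mathbb E_t$ denote expectation given the slots before $t$. Both $p_t$ and $q_t$ sum to $m$, and $q_t$ is feasible, so

$$\mathbb E_t[(p_t-q_t)\cdot z_t]\ge\frac1N\sum_{x\in\chi_t}g^t_x\cdot(q_t-p_t)+\lambda_t\mathbb E_ty_t .$$

Also $\mathbb E_t\sum_ip_{t,i}z_{t,i}^2\le M(1+\lambda_t)^2\le2M(1+\lambda_t^2)$. Sum Lemma 1 over $t$ with $q=q_t$. For each of the $2K$ states, the logarithms telescope to at most $m\ln(M/m)\le M$. Since $2K/\tau=\tau T$,

$$\frac{R(T)}N+\mathbb E\sum_t\lambda_ty_t\le2M\tau T+\frac\delta2\,\mathbb E\sum_t\lambda_t^2. \tag{2}$$

Next, $|y_t|\le m$ and $\theta\delta=2\tau^2\le1$, so induction gives $0\le\delta\lambda_t\le m$. Squaring the multiplier update yields

$$\lambda'^2-\lambda_t^2\le2\theta\lambda_t(y_t-\delta\lambda_t)+4\theta^2m^2 .$$

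Let $\mu_1,\dots,\mu_{2K}$ be the multipliers after all $T$ updates. Summing, and using $\theta m^2\le M\tau$, we get

$$\frac1{2\theta}\sum_j\mu_j^2+\delta\sum_t\lambda_t^2\le\sum_t\lambda_ty_t+2M\tau T. \tag{3}$$

Put $W=\theta^{-1}\sum_j\mu_j^2+\delta\sum_t\lambda_t^2$. Adding (2) to the expectation of (3) gives

$$\frac{R(T)}N+\frac12\mathbb EW\le4M\tau T. \tag{4}$$

As $W\ge0$, this proves the regret bound.

For the violation, sum $\theta(y_t-\delta\lambda_t)\le\lambda'-\lambda_t$ and apply Cauchy–Schwarz:

$$\sum_ty_t\le\frac1\theta\sum_j\mu_j+\delta\sum_t\lambda_t\le\sqrt{(2K/\theta+\delta T)W}=\sqrt{3M\tau TW}.$$

Suppose $M\tau\le m$. Then (4) and $R(T)\ge-NmT$ give $\mathbb EW\le10mT$. The martingale $\sum_t(\mathbb E_ty_t-y_t)$ has second moment at most $m^2T$. Therefore

$$\frac{V(T)}N=\mathbb E\Big[\Big(\sum_t\mathbb E_ty_t\Big)^+\Big]\le m\sqrt T+\sqrt{30mM\tau}\,T\le(1+\sqrt{30})\sqrt{mM\tau}\,T .$$

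If $M\tau>m$, the final bound follows from $V(T)\le NmT$. Substituting $\tau$ gives the stated constant. The last assertion holds because $\frac56-\frac\alpha{6d}\ge\frac23$. □

For the oracle, put $\kappa=\frac{\alpha+d}{2\alpha+d}$ and note that

$$\kappa-\Big(\frac56-\frac\alpha{6d}\Big)=\frac{(d-\alpha)(d-2\alpha)}{6d(2\alpha+d)}. \tag{5}$$

**Theorem 2.** *Suppose the instance is stationary, Assumption 1 holds with known $L,\alpha$, and every slot has a feasible vector. Against the oracle, Algorithm 2 satisfies*

$$R(T)\le N\big(46M+4mLd^{\alpha/2}\big)T^\kappa,\qquad V^+(T)\le N\big(8\sqrt{mM\Lambda}+4mLd^{\alpha/2}\big)T^\kappa .$$

*If $d\le2\alpha$, it therefore satisfies (1) as $T\to\infty$.*

*Proof.* We bound the estimation errors and then sum the bonuses. Fix a slot, a cell, a beam and one of the two kinds of samples. Subtract from each sample its mean. Let $X$ be the average of these $n$ differences, with $X=0$ if there are none, and put $Z=|X|\,\mathbb 1(|X|>b(n))$.

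**Lemma 2.** *$\Pr(|X|>c(n))\le1/(NMT)$ and $\mathbb EZ^2\le256\tau^2$.*

*Proof.* Whether a sample is taken is decided before its value is drawn. Applying Hoeffding's lemma slot by slot thus gives $\mathbb Ee^{\pm4znX-2z^2n}\le1$. By Markov's inequality, for all $z,n_0>0$,

$$\Pr(|X|\ge z,\ n\ge n_0)\le2e^{-2z^2n_0}. \tag{6}$$

Summing over $n_0\in[T]$ with $z=c(n_0)$ bounds the first probability by $2Te^{-2\Lambda}\le1/(NMT)$.

If $0<z\le Z\le2z$, then $b(n)<2z$, that is, $n>\tau^{-1/2}(2z)^{-3/2}$. Since $Z^2=\frac83\int_{Z/2}^Zz\,dz$, (6) gives

$$\mathbb EZ^2=\frac83\int_0^\infty z\Pr(z\le Z\le2z)\,dz\le\frac{16}3\int_0^\infty ze^{-\sqrt{z/(2\tau)}}\,dz=256\tau^2.\qquad\square$$

Call a slot *bad* if $|X|>c(n)$ for the blockage samples of some beam in an occupied cell. Each slot is bad with probability at most $1/T$. Bad slots thus contribute at most $Nm$ to each of $R$ and $V^+$.

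Write $b_x,c_x$ for the bonus vectors of vehicle $x$, and $Z_x$ for its vector of throughput errors $Z$. In a good slot, coordinatewise,

$$0\le\bar u_x-u_x\le2c_x+2\varepsilon,\qquad -Z_x-\varepsilon\le\bar g_x-g_x\le2b_x+Z_x+\varepsilon .$$

These also hold for unsampled beams, since $b(1),c(1)\ge1$. In particular, the oracle's $q_t$ is feasible in step 3. The feasibility and optimality of $p_t$ in that step give

$$(\rho-u_x\cdot p_t)^+\le2c_x\cdot p_t+2m\varepsilon, \tag{7}$$

$$\sum_xg_x\cdot(q_t-p_t)\le\sum_x\big[2b_x\cdot p_t+Z_x\cdot(q_t+p_t)+2m\varepsilon\big]. \tag{8}$$

By Lemma 2, $\mathbb E[Z_x\cdot(q_t+p_t)]\le2\sqrt m\,\mathbb E\|Z_x\|_2\le32M\tau$. In expectation, $b_x\cdot p_t$ and $c_x\cdot p_t$ equal the sums of the bonuses over $I_t$.

There are at most $NmT$ triples $(t,x,i)$ with $x\in\chi_t$ and $i\in I_t$. Allowing for the delay, a cell–beam pair is used in at most $j+2\le3j$ slots while its count is at most $j$. So the $r$-th smallest count among the triples is at least $r/(3NM\tau^2T)$. For $0<\nu<1$, summing over the triples gives

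$$\sum n^{-\nu}\le\sum_{r=1}^{NmT}\Big(\frac{3NM\tau^2T}r\Big)^\nu\le\frac{NT(3M\tau^2)^\nu m^{1-\nu}}{1-\nu}.$$

Taking $\nu=\frac23$ and $\nu=\frac12$ yields $\sum b(n)\le6.25NM\tau T$ and $\sum c(n)\le3.5N\sqrt{mM\Lambda}\,\tau T$. Sum (7) and (8), add the bad slots, and use $\tau T=T^\kappa\ge1$. This proves both bounds. If $d\le2\alpha$, then (5) is nonpositive and $\kappa\le\frac34<\frac56$, which gives (1). □

## 5. Performance Evaluation

We evaluate BPG analytically on one instance, and then bound the performance of all policies.

**Instance Settings.** Let $d=\alpha=m=1$, $M=6$ and $\rho=6/25$. In every slot five vehicles arrive, with contexts $x_h=(h-1)/4$ for $h\in[5]$. Outcomes are deterministic, with $G=U=u$ and

$$u_{i,x}=(1-4|x-x_i|)^+\quad(i\in[5]),\qquad u_{6,x}=\tfrac14 .$$

Assumption 1 holds with $L=4$. Beam $h\le5$ serves only vehicle $h$ and has total throughput $1$. Beam 6 has total throughput $5/4$ and is strictly feasible. It is both the oracle's choice and the best fixed choice, yet every vehicle prefers another beam.

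Once BPG's partition has at least five cells, each vehicle $h$ has its own cell, which we also call $h$. For a small exploration rate $\gamma$, Algorithm 1 of [1] then reads as follows. Put

$$\delta=\frac{4(e-2)\gamma}{1-\gamma},\qquad\eta=\frac{\gamma\delta}{6(1+\delta)},\qquad\beta=(1-\gamma/6)(1-\gamma).$$

Cell $h$ keeps weights $w^t_{i,h}$, initially $1$, and a multiplier $\lambda^h_t$, initially $0$. A beam holding at least a share $\beta$ of the cell's weight is *capped*: its weight is temporarily lowered until its share is $\beta$. With $\tilde w$ denoting the resulting weights,

$$p_{t,i}=(1-\gamma)\frac{\sum_h\tilde w^t_{i,h}}{\sum_{h,l}\tilde w^t_{l,h}}+\frac\gamma6 .$$

At the end of slot $t\ge2$, let $I_{t-1}=\{i\}$. Unless $i$ is currently capped in cell $h$, its weight there is multiplied by $\exp\big(\eta(1+\lambda^h_t)u_{i,x_h}/p_{t-1,i}\big)$. The multiplier becomes

$$\lambda^h_{t+1}=\Big((1-\delta\eta)\lambda^h_t+\eta\rho-\frac{\eta u_{i,x_h}}{1-\gamma}\Big)^+ .$$

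**Performance Analysis.** The theorem in [1] takes $\gamma=\Theta(T^{-1/4})$, while its proof takes $\gamma=\Theta(T^{-1/3})$. The next result covers both.

**Theorem 3.** *If $\gamma\to0$ and $\gamma^2T\to\infty$, then on this instance BPG has $R(T)=(\frac14-o(1))T$ against beam 6, and $V(T)\ge(\frac15-o(1))T$.*

*Proof.* Fix a cell $h$, and put $r^h_t=(w^t_{6,h}/w^t_{h,h})^2$ and $a=\eta(1+\lambda^h_t)$. Induction gives $\lambda^h_t\le1/\delta$, so $\eta\le a\le\gamma/6\le p_{t-1,i}$ for all $i$.

Let $C$ be the event that beam $h$ is capped in cell $h$ in slot $t$. On $C$, for small $\gamma$,

$$\sqrt{r^h_t}\le\tilde w^t_{6,h}/\tilde w^t_{h,h}\le(1-\beta)/\beta\le2\gamma. \tag{9}$$

Condition on $I_1,\dots,I_{t-2}$. This fixes $r^h_t$, $a$, $C$ and $p_{t-1}$. Drawing beam 6 in slot $t-1$ multiplies $r^h_t$ by at most $e^{a/(2p_{t-1,6})}$. Drawing beam $h$ multiplies it by $e^{-2a/p_{t-1,h}}$ off $C$, and by $1$ on $C$. Other beams leave it unchanged.

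By convexity, $e^{sy}-1\le y(e^s-1)$ for $y\in[0,1]$. Hence

$$\mathbb E[r^h_{t+1}\mid I_1,\dots,I_{t-2}]\le r^h_t\big[1+a(e^{1/2}-1)-a(1-e^{-2})\mathbb 1(C^c)\big]\le(1-a/5)r^h_t+ar^h_t\mathbb 1(C).$$

By (9), the last term is at most $\gamma^3$. Thus $\mathbb Er^h_t\le(1-\eta/5)^{t-2}+5\gamma^3/\eta$ for $t\ge2$. Since $\eta=\Theta(\gamma^2)$, we obtain $\sum_t\mathbb Er^h_t=o(T)$.

Off $C$ we have $\tilde w^t_{6,h}/\tilde w^t_{h,h}\le\sqrt{r^h_t}$. Together with (9), this gives

$$p_{t,6}\le\frac\gamma6+\sum_{h=1}^5\frac{\tilde w^t_{6,h}}{\tilde w^t_{h,h}}\le11\gamma+\sum_{h=1}^5\sqrt{r^h_t}.$$

By Cauchy–Schwarz, $\sum_t\mathbb Ep_{t,6}=o(T)$. Finally, $\sum_hu_{x_h}\cdot p_t=1+p_{t,6}/4$. The benchmark earns $5/4$ per slot and the thresholds sum to $6/5$, so both claims follow. □

The printed $\beta$ may be a misprint for $(1-\gamma/6)/(1-\gamma)$, the value in [4]. In that case no beam is ever capped, and the proof applies with $C$ empty.

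**Theorem 4.** *Let $N=m=L=1$ and $M=2$. For every policy and every $T$, there are instances of the following kinds that satisfy Assumption 1 and have a strictly feasible oracle:*

*(i) a non-stationary instance with $R(T)\ge T/2$ against the oracle;*

*(ii) a stationary instance with $R(T)\ge T^\kappa/24$ against the oracle, and $V(T)\ge T^\kappa/48$.*

*Proof.* (i) Let $U\equiv1$ and $\rho=\frac12$. In each slot a fresh fair coin makes the throughput vector $(1,0)$ or $(0,1)$. The oracle earns $T$, and the policy earns $T/2$ on average. Fix a coin sequence on which it earns no more than this.

(ii) Let $k=\lceil T^{1/(2\alpha+d)}\rceil$ and $\Delta=k^{-\alpha}/6$. The contexts cycle through the centers $y$ of the $k^d$ cubes of side $1/k$. For signs $\sigma_y$, put

$$f(x)=\Delta\sum_y\sigma_y(1-2k\|x-y\|)^+ .$$

The bumps do not overlap, so $|f(x)-f(x')|\le2\Delta\min\{1,k\|x-x'\|\}\le\|x-x'\|^\alpha$. Give the two beams independent Bernoulli outcomes $G=U$ with means $\frac12\pm f(x)$, and set $\rho=\frac12+\frac34\Delta$.

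Before any slot, the current center has been visited at most $T/k^d\le k^{2\alpha}$ times. Compare two sign vectors that differ only there. Each visit contributes at most $2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$ to the relative entropy between the histories, for a total of at most $4/9$. By Pinsker's inequality, their total variation distance is below $\frac12$.

With uniformly random signs, the policy therefore picks the worse beam with probability at least $\frac14$ in every slot. Each such error costs $2\Delta$, so some sign vector has $R(T)\ge\Delta T/2$. For that vector, $V(T)\ge R(T)-\Delta T/4\ge\Delta T/4$. Finally, $\Delta T\ge T^\kappa/12$. □

By (5), part (ii) rules out the regret bound in (1) against the oracle whenever $d>2\alpha$. If feasibility is assumed only slot by slot, it also rules out the violation bound whenever $d>4\alpha$.

## 6. Concluding Remarks

The main theorem of [1] fails because averaging exponential weights can suppress the beam that is best for the group. With the vehicles' feedback added first, its rates follow from the single inequality (4), for a feasible benchmark fixed on $O(T^{1/3})$ classes. Against the oracle, with stationary means, feasible slots and known smoothness, the optimal regret is $\Theta(T^{(\alpha+d)/(2\alpha+d)})$. In that setting the claimed rates are attainable exactly when $d\le2\alpha$. These are worst-case results, and they do not contradict the simulations in [1].

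## References

[1] X. Li, R. Zhou, Y.-J. A. Zhang, L. Jiao, Z. Li, Smart vehicular communication via 5G mmWaves, Computer Networks (2020).

[2] A. Asadi, S. Müller, G. H. Sim, A. Klein, M. Hollick, FML: Fast machine learning for 5G mmWave vehicular communications, in: Proc. of IEEE INFOCOM, 2018.

[3] M. Mahdavi, T. Yang, R. Jin, Efficient constrained regret minimization, arXiv:1205.2265 (2012).

[4] K. Cai, K. Chen, L. Huang, J. C. S. Lui, Multi-level feedback web links selection problem: Learning and optimization, arXiv:1709.02664 (2017).

[5] J.-Y. Audibert, S. Bubeck, G. Lugosi, Regret in online combinatorial optimization, Mathematics of Operations Research 39 (2014).

[6] H. Yu, M. J. Neely, X. Wei, Online convex optimization with stochastic constraints, in: Proc. of NIPS, 2017.

[7] M. J. Weinberger, E. Ordentlich, On delayed prediction of individual sequences, IEEE Transactions on Information Theory 48 (2002).

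[8] S. Agrawal, N. R. Devanur, Bandits with concave rewards and convex knapsacks, in: Proc. of ACM EC, 2014.

[9] M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco, Beyond primal-dual methods in bandits with stochastic and adversarial constraints, arXiv:2405.16118 (2024).

[10] D. Sarkar, A. Sinha, A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression, arXiv:2602.05019 (2026).

[11] J.-Y. Audibert, S. Bubeck, Minimax policies for adversarial and stochastic bandits, in: Proc. of COLT, 2009.

[12] Little exploration is all you need, arXiv:2310.17538 (2023).

[13] P. Rigollet, A. Zeevi, Nonparametric bandits with covariates, in: Proc. of COLT, 2010.
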